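# Eventification when events race: a dichotomy for unsynchronized sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Events from separate sensors may arrive out of order. We describe a suite of sensors by a graph whose edges join the event types that may overtake one another without bound. Given a finite-state task and a finite-state encoder, we ask whether some finite-state receiver performs the task under every such reordering. For a fixed graph, this problem is decidable if and only if the graph has no induced path or cycle on four vertices. For these graphs a receiver can be constructed whenever one exists. The problem is then NL-complete for a fixed graph and a fixed number (at least two) of outputs, PSPACE-complete for a fixed non-complete graph, and coNEXP-complete when the graph is part of the input. For every other graph it is undecidable, even when reordering is known to lose no information that the task needs. As a consequence, we determine exactly which trace monoids have decidable recognizable separability for rational subsets.

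## I. Introduction

Each pixel of an event camera decides for itself when to report, and an arbiter places the reports on a shared bus [3]. A robot's bumpers and wheel encoders reach its processor through buffers of their own. Some pairs of events are therefore delivered in the order in which they happened, while other pairs race.

Zhang and Shell [1] asked which sensors have useful event versions. They made the question precise by describing each mode of data acquisition as a relation on streams, and asking whether a finite-state device can perform a task through that relation. They gave algorithms for differencing, polling, triggering and asynchronous querying. All of these concern a single ordered stream, and their multi-pixel sensors are products whose components advance in lockstep.

Races introduce a new way to fail. The delivered stream may determine the correct output although no finite-state device can extract it. This leads to the following question:

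> Under which timing guarantees can one determine whether a suite of event sensors suffices for a task?

We answer it completely for guarantees that say, of each pair of event types, either that their order is preserved or that it is unconstrained.

### A. Related work

The framework is that of [1], which builds on output simulation for filters [2]. Strings taken up to the exchange of designated pairs of letters are Mazurkiewicz traces [4]. With two outputs, our question amounts to asking whether two rational trace languages are separable by a recognizable one. With more outputs it is a covering problem in the sense of Place and Zeitoun [14].

Several problems about rational trace languages have been classified by commutation graph. Aalbersberg and Hoogeboom [5] showed that disjointness is decidable exactly for transitive forests, which are the graphs of our theorem. Sakarovitch [6] showed that recognizability is decidable exactly for disjoint unions of cliques. Neither result decides separability. For general classes of languages, even the decidability of disjointness and that of separability are independent [10].

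The closest positive result is due to Choffrut and Grigorieff [7], who decided separability in $A^*\times\mathbb N^d$. This is the case of one ordered stream together with letters that race with everything. Collins, Köcher and Zetzsche [8] proved that case coNP-complete. The four-cycle is known to give undecidability, even for automatic relations [9]. We know of no earlier classification of all graphs.

Several ingredients are borrowed. Threshold-and-modulus equivalences are used for separability in [7], [13], and subtracting period vectors is used in [8]. Carrying the counts of outer letters through an induction on the forest follows Lohrey and Steinberg [11]. Haase and Zetzsche [12] proved the membership problem studied there NEXP-complete. Our lower bounds adapt a doubling construction from [15] and an encoding from [5]. The main new step is a bound on the precision to which nested counts must be kept.

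### B. Organization and preview of results

Section II recalls output simulation and relates it to separability. Section III introduces races and singles out the *tame* graphs, those with no induced four-vertex path or cycle. Section IV shows that, for a tame graph, a receiver needs only a summary of its input made by nested finite counters. Section V bounds the size of those counters (Theorem 16), and obtains an algorithm and matching hardness results. Section VI treats the remaining graphs and states the dichotomy (Theorem 20). Section VII applies it to arrays of ON/OFF pixels (Theorem 22).

## II. Background: devices and output simulation

**Definition 1** (device [1]). A *device* $F$ is a deterministic finite automaton over an alphabet $Y(F)$, possibly with missing transitions, whose states carry non-empty sets of outputs. Its language $\mathcal L(F)$ consists of the strings that can be traced in it. For $s\in\mathcal L(F)$, we write $\mathcal C(F,s)$ for the outputs at the state reached.

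A device specifies a task: $\mathcal L(F)$ says what can happen, and $\mathcal C(F,s)$ says which responses are acceptable.

**Definition 2** (output simulation modulo a relation [1]). Let $R\subseteq Y(F)^*\times\Sigma^*$ relate every string of $\mathcal L(F)$ to at least one string. Then $F$ is *$R$-simulatable* if there is a device $G$, the *receiver*, such that $s\in\mathcal L(F)$ and $sRt$ imply $t\in\mathcal L(G)$ and $\mathcal C(G,t)\subseteq\mathcal C(F,s)$.

Name the outputs $1,\dots,r$, with $r\ge2$. The strings that forbid output $i$ form the regular language
$$B_i=\{s\in\mathcal L(F): i\notin\mathcal C(F,s)\}.$$

**Definition 3** (separable). Languages $L_1,\dots,L_r$ are *separable* if there are regular languages $W_i\supseteq L_i$ with $\bigcap_iW_i=\varnothing$.

**Lemma 4.** $F$ is $R$-simulatable if and only if $R(B_1),\dots,R(B_r)$ are separable.

*Proof.* Given the $W_i$, run complete automata for them in parallel, and output the non-empty set $\{i:t\notin W_i\}$ on input $t$. This is a receiver.

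Conversely, complete a receiver with a sink state. At each state select one element of $\{1,\dots,r\}$, taking it from the state's outputs when possible. Let $W_i$ contain the strings reaching a state whose selection is not $i$. Then $W_i\supseteq R(B_i)$, and no string lies in every $W_i$. ∎

## III. Unsynchronized channels: the race relation

**Definition 5** (race relation). A *race graph* $\Gamma$ is a simple graph on a finite non-empty alphabet $\Sigma$ of events. Adjacent letters are said to *race*. We write $u\sim v$ if $v$ is obtained from $u$ by repeatedly exchanging neighboring letters that race. The closure of a language $K$ under $\sim$ is $[K]$.

An *encoder* for $F$ is a relation $T\subseteq Y(F)^*\times\Sigma^*$ that is defined on all of $\mathcal L(F)$ and is computed by a finite, possibly non-deterministic, transducer. For finite variators, the delta, shave, shrink, pump and disaggregator relations of [1] are computed by such transducers, as are their compositions. We write $T\mathbin;{\sim}$ for encoding followed by reordering.

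**Question 1.** Given $F$, $T$ and $\Gamma$, is $F$ $(T\mathbin;{\sim})$-simulatable? If so, find a receiver.

> **Decision Problem: Race Simulation, RS($\Gamma$)**
> *Input:* A device $F$ and an encoder $T$ for it.
> *Output:* True if $F$ is $(T\mathbin;{\sim})$-simulatable, and False otherwise.

**Example 1** (Wheel ticks). A robot's wheels emit ticks $\mathsf l$ and $\mathsf r$, which race. The robot drives straight and may finish with a pivot. The task is to say "straight" after $(\mathsf{lr})^*$ and "turned" after $(\mathsf{lr})^*\mathsf l^m$ with $m\ge2$.

Reordering preserves both totals, so it loses nothing the task needs. Yet no receiver exists, because any finite automaton confuses $\mathsf l^k\mathsf r^k$ with $\mathsf l^{2k}\mathsf r^k$ when $k$ is a large factorial. If pivots have $m\le4$, then keeping the difference of the totals modulo $5$ suffices.

**Remark 1.** Put $K_i=T(B_i)$. By Lemma 4, RS($\Gamma$) asks whether $[K_1],\dots,[K_r]$ are separable. Non-deterministic automata for the $K_i$, with $\epsilon$-moves, can be built in logarithmic space.

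Conversely, every tuple of complete deterministic automata arises in this way. Let $F$ read a symbol naming $i$ and then run the $i$th automaton, forbidding only output $i$ and only at accepting states. Let $T$ delete the first symbol. For two disjoint languages, $T$ can be the identity: let $F$ forbid output $i$ exactly on $K_i$.

**Definition 6** (tame). A race graph is *tame* if it has no induced path or cycle on four vertices.

By a theorem of Wolk [16], $\Gamma$ is tame exactly when its letters can be arranged in a rooted forest so that two letters race if and only if one is a proper ancestor of the other. The forest is found in polynomial time by repeatedly removing, from each connected component, a vertex adjacent to all its other vertices.

**Example 2** (Pixels, a clock and an odometer). Suppose that binary pixels report flips and race with one another. A clock tick keeps its order relative to every pixel, and an odometer tick races with everything. This graph is tame. The odometer is the root, and its children are the clock and the top of a chain of pixels. On the other hand, a row of four bumpers, each racing only with its neighbors, is not tame.

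## IV. Tame races: tallies of events

In this section and the next, $\Gamma$ is tame. By adding a root letter that is never emitted, we may assume that its forest is a tree. Call the root $\top$, and let $h$ be the number of vertices on a longest downward path. Write ${\downarrow}a$ for $a$ together with its descendants, and $|w|_a$ for the number of occurrences of $a$ in $w$.

For $k\ge1$ and natural numbers $x,y$, write $x\equiv_k y$ if $x=y$, or if both are at least $k$ and they are congruent modulo $k$. Each class has one representative below $2k$. Let $\approx_k$ be the least congruence on $\Sigma^*$ that contains $\sim$ and identifies $a^k$ with $a^{2k}$ for every letter $a$. Replacing $k$ by a multiple refines both relations.

**Definition 7** (tally). Let $w\in({\downarrow}a)^*$. Delete the $a$'s and cut the remainder into maximal factors $w_1,\dots,w_m$, each over ${\downarrow}b_j$ for a single child $b_j$ of $a$. These are the *blocks* of $w$, and $b_j$ is the *type* of $w_j$. Define a formal product of powers of letters by
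$$\mathrm{nf}_a(w)=\mathrm{nf}_{b_1}(w_1)\cdots\mathrm{nf}_{b_m}(w_m)\,a^{|w|_a}.$$
The *$k$-tally* $\tau_k(w)$ is the string obtained from $\mathrm{nf}_\top(w)$ by replacing each exponent with its representative below $2k$.

**Lemma 8.**

1. For $u,v\in({\downarrow}a)^*$, we have $u\approx_k v$ if and only if $|u|_a\equiv_k|v|_a$, their sequences of block types agree, and corresponding blocks are $\approx_k$-equivalent.
2. Always $\mathrm{nf}_\top(u)\sim u$. If $u\approx_k v$, then $\mathrm{nf}_\top(u)$ and $\mathrm{nf}_\top(v)$ are the same formal product up to $\equiv_k$ on exponents.
3. A finite transducer computes $\tau_k$, and $\tau_k(u)=\tau_k(v)$ if and only if $u\approx_k v$.

*Proof.* Since $a$ races with all its descendants, $u\sim u_1\cdots u_m a^{|u|_a}$. This gives the "if" direction of (1).

For the converse, consider one application of a defining relation of $\approx_k$. If it involves $a$, it leaves the blocks unchanged and preserves $|u|_a$ up to $\equiv_k$. Otherwise it rewrites a non-empty factor of one block as a non-empty string of the same type, because letters under different children do not race.

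Part (2) follows by induction on the tree. It shows that $u\approx_k v$ implies $\tau_k(u)=\tau_k(v)$. The reverse implication holds because $\tau_k(u)\approx_k u$.

The transducer for a vertex $a$ counts $a$'s up to $\equiv_k$ while running the transducer for the type of the current block. When a block ends, it lets that transducer finish and starts the next. When the input ends, it finishes the last block and emits its own power of $a$. ∎

Call $K_1,\dots,K_r$ *$k$-confusable* if there are $u_i\in K_i$ with $u_1\approx_k\dots\approx_k u_r$.

**Lemma 9.** For regular $K_i$, the closures $[K_i]$ are separable if and only if the $K_i$ fail to be $k$-confusable for some $k$. For any such $k$, the languages $W_i=\tau_k^{-1}(\tau_k(K_i))$ witness separability.

*Proof.* By Lemma 8(3), this $W_i$ is effectively regular and is the $\approx_k$-closure of $K_i$. These closures have a common member exactly when the $K_i$ are $k$-confusable.

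Conversely, take any regular $W_i\supseteq[K_i]$, with complete deterministic automata of at most $z$ states. Put $k=z!$, so that $a^k$ and $a^{2k}$ act identically in each automaton. Suppose strings $u_i$ witness $k$-confusability. By Lemma 8(2), $\mathrm{nf}_\top(u_i)$ lies in $W_i$ and acts as $\mathrm{nf}_\top(u_1)$ does. Hence $\mathrm{nf}_\top(u_1)$ lies in every $W_i$. ∎

## V. Tame races, continued: answering Question 1

Lemma 9 leaves infinitely many values of $k$ to try. We will describe $k$-confusability by a recurrence, and compare it with a second recurrence that does not mention $k$.

### A. Tables of matched counts

Fix automata $A_i$ for the $K_i$, each with at most $n$ states, where $n\ge\max(2,|\Sigma|)$. Let $V$ be the product of their state sets.

A *table* $E$ assigns a set of vectors to each entry $(p,q)\in V^2$. We view it as a graph with an edge from $p$ to $q$ labeled $x$ for each $x\in E(p,q)$. Then $E^*(p,q)$ is the set of label sums of paths from $p$ to $q$, including the empty path when $p=q$. Unions and inclusions of tables are taken entrywise.

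Let $U(a)$ be the set of proper ancestors of $a$. The *count vector* of $(u_1,\dots,u_r)$ over a set $U$ is $(|u_i|_e)_{e\in U,\,i\le r}$. Define $X^a_k(p,q)$ to be the set of count vectors over $U(a)$ of the tuples such that:

- each $u_i$ is a string over $U(a)\cup{\downarrow}a$ leading from $p_i$ to $q_i$ in $A_i$;
- the $u_i$ become $\approx_k$-equivalent when the letters of $U(a)$ are deleted.

The $K_i$ are thus $k$-confusable exactly when $X_k^\top(p,q)\ne\varnothing$ for some tuple $p$ of initial states and some tuple $q$ of accepting states.

A *move at $a$* is a transition of one automaton, labeled by $\epsilon$ or by a letter of $U(a)\cup\{a\}$, while the other automata stay still. Let $M^a$ be the table of count vectors of moves over $U(a)\cup\{a\}$. In such a vector, call the $r$ coordinates belonging to $a$ the *tested* coordinates. The operation $\mathrm{Test}_k$ keeps the vectors whose tested coordinates are pairwise $\equiv_k$, and then deletes those coordinates.

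**Lemma 10.** With $b$ ranging over the children of $a$,
$$X_k^a=\mathrm{Test}_k\Big(\big(M^a\cup\textstyle\bigcup_bX_k^b\big)^*\Big).$$

*Proof.* A path on the right gives a tuple of runs by concatenation. Its strings are equivalent after deleting $U(a)\cup\{a\}$, because $\approx_k$ is a congruence. If the test is passed, they remain equivalent when the $a$'s are restored.

Conversely, take a tuple contributing to the left side. Lemma 8(1) gives equivalent counts of $a$, a common sequence of block types $b_1,\dots,b_m$, and equivalent corresponding blocks. If $m=0$, the runs consist of moves. Otherwise cut each run into $m$ pieces, the $j$th containing the $j$th block and otherwise only letters of $U(b_j)=U(a)\cup\{a\}$. The $j$th pieces together give an edge of $X_k^{b_j}$. ∎

### B. Large counts

We adjoin a symbol $\omega$, to be thought of as a very large multiple of every modulus.

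**Definition 11** (extended counts). Let $\Omega=\mathbb N\cup\{\omega+z:z\in\mathbb Z\}$. The elements $\omega+z$ are *large*. Put $\operatorname{int}(x)=x$ for $x\in\mathbb N$, and $\operatorname{int}(\omega+z)=z$. Addition adds integer parts, and a sum is large exactly when some summand is. The *reverse* of $x$ is
$$\bar 0=0,\qquad \bar x=\omega-\operatorname{int}(x)\quad(x\ne0).$$

Extend $\equiv_k$ to $\Omega$ by regarding large elements as exceeding $k$ and taking residues of integer parts. It remains a congruence. All these notions apply to vectors coordinatewise, and the *norm* of $x$ is $\max_j|\operatorname{int}(x_j)|$. Directly from the definition,
$$\overline{x+y}=\bar x+\bar y,\qquad \bar{\bar x}=2x+\bar x,\qquad \bar{\bar{\bar x}}=\bar x,\qquad \bar x\equiv_k(2k-1)x. \tag{1}$$

For a table $E$, add a *reversed loop* labeled $\bar x$ at $q$ whenever $x\in E^*(q,q)$. Let $E^\dagger$ be the table of path sums in the enlarged graph. Define $\mathrm{Test}$ like $\mathrm{Test}_k$, but require equality in $\Omega$. The second recurrence is
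$$Z^a=\mathrm{Test}\Big(\big(M^a\cup\textstyle\bigcup_bZ^b\big)^\dagger\Big). \tag{2}$$

Each member of an entry of the tables in (2) has a finite derivation from moves. Its *weight* is the least number of moves in such a derivation. Moves are counted with multiplicity, and a reversed loop counts as one traversal of its cycle. The norm of a vector is at most its weight.

**Definition 12** (small table). A *cell* is a set $c+\mathbb NP$, consisting of the *base* $c$ plus all finite sums of *periods* from $P$. A table is *$N$-small* if each entry is a union of cells in which:

1. $P$ is closed under reversal;
2. $c$ and all periods have norm at most $N$;
3. $c$ plus any $j$ periods, repetitions allowed, has weight at most $N(j+1)$.

In the next two lemmas the dimension is $d\ge r$, and $N\ge\max(4,r,|V|)$. There are at most $(3N+2)^d\le N^{2d}$ vectors of norm at most $N$. All constants hidden by $O(\cdot)$ are absolute and computable.

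**Lemma 13** (paths). If $E$ is $N$-small, there is an $N^{O(d)}$-small table $D$ with $E^*\subseteq D\subseteq E^\dagger$.

*Proof.* It suffices to place each $x\in E^*(p,q)$ in a suitable cell inside $E^\dagger(p,q)$. For the empty path, take $\{0\}$. Otherwise take a path with sum $x$, and choose a cell for each edge label. Let $P_0$ be the union of their period sets.

For each visited vertex, mark an edge incident with it. For each $g\in P_0$, mark an edge whose cell has period $g$. At most $|V|+N^{2d}$ edges are marked.

Replace every label by the base of its cell. While some unmarked stretch has $|V|$ or more edges, remove from it a cycle of at most $|V|$ edges. The remaining path has $N^{O(d)}$ edges and still visits every original vertex. Let $c$ be its sum. Let $P$ consist of $P_0$ together with $\sigma,\bar\sigma,\bar{\bar\sigma}$ for the sum $\sigma$ of each removed cycle. Then $x\in c+\mathbb NP$, and $P$ is closed under reversal by (1).

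Every member of this cell belongs to $E^\dagger(p,q)$. A period from $P_0$ is added to the label of its marked edge, which raises the weight bound by $N$. A period $\sigma$, $\bar\sigma$ or $2\sigma+\bar\sigma$ is obtained by inserting the cycle or its reversed loop, which raises the bound by at most $3N|V|$. The required bounds on weights and norms follow. ∎

The next lemma says that counts agreeing to sufficient precision can be adjusted to agree exactly. We use Pottier's bound [17]: if an integer matrix $A$ has $\ell$ rows, every minimal non-zero solution $\mu$ of $A\mu=0$ in natural numbers satisfies
$$\textstyle\sum_j\mu_j\le\big(1+\max_i\sum_j|A_{ij}|\big)^\ell.$$

**Lemma 14** (tests). There is $N'=N^{O(rd)}$ such that, for every $N$-small table $D$:

1. $\mathrm{Test}(D)$ is $N'$-small.
2. If $m$ is a positive multiple of $N'!$ and $k\ge1$, every member of $\mathrm{Test}_{mk}(D)(p,q)$ is $\equiv_k$ to a member of $\mathrm{Test}(D)(p,q)$.

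*Proof.* Deleting coordinates commutes with addition and reversal, so we work before the deletion. Number the tested coordinates $1,\dots,r$, and call a vector *level* if they are equal. The map
$$\delta(x)=\big(\operatorname{int}(x_i)-\operatorname{int}(x_1)\big)_{i=2}^r$$
is additive and satisfies $\delta(\bar x)=-\delta(x)$. Fix a member $x=c+\sum_{g\in P}\lambda_gg$ of a cell of $D(p,q)$.

*Part 1.* Suppose $x$ is level. Put $J=\{g:\lambda_g\ge1\}$ and $c'=c+\sum_{g\in J}g$. The system
$$\mu_0\,\delta(c')+\sum_{g\in J}\mu_g\,\delta(g)=0$$
has the solution $\mu_0=1$, $\mu_g=\lambda_g-1$. Write this solution as a sum of minimal ones. By Pottier's bound, each has coordinate sum $N^{O(rd)}$.

Exactly one summand has $\mu_0=1$. It gives a new base $c''=c'+\sum\mu_gg$. Each other summand gives a new period $\sum\mu_gg$. Close these periods under reversal to obtain $P''$. Then
$$x\in c''+\mathbb NP''\subseteq c+\mathbb NP.$$
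By (1), each new period is a sum of $N^{O(rd)}$ old ones. Likewise $c''$ is $c$ plus such a sum. This gives the bounds on norms and weights.

It remains to check that the new cell is level. The map $\delta$ vanishes on $c''$ and on $P''$. Also, $x$ and $c'$ are large in the same coordinates. If the tested coordinates of $x$ are large, they are large throughout the new cell, so the cell is level. Otherwise they are natural numbers in $c$ and in every $g\in J$. In that case $c''$ and the periods $\sum\mu_gg$ are level, and sums and reverses of level vectors are level.

*Part 2.* Suppose the tested coordinates of $x$ are pairwise $\equiv_{mk}$. We may assume $x$ is not level. Then each tested coordinate is large or at least $mk$, and $mk$ divides $\delta(x)$.

Now put $J=\{g:\lambda_g\ge k\}$ and $y=c+\sum_{g\notin J}\lambda_gg$. The norm of $y$ is at most $kN(|P|+1)$. Take $N'>r!\,(2N)^r(N^{2d}+1)$.

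Choose $g_1,\dots,g_\rho\in J$ whose images form a basis of the rational span of $\delta(J)$. Consider any minor of order $\rho+1$ of the matrix with columns $\delta(g_1),\dots,\delta(g_\rho),\delta(x)$. It is divisible by $mk$. It is unchanged when $\delta(x)$ is replaced by $\delta(y)$, so its absolute value is at most
$$r!\,(2N)^r(|P|+1)\,k<mk.$$
All these minors therefore vanish, and $\delta(x)$ lies in the span.

If $\rho=0$, then $\delta(x)=0$. Otherwise the basis has a non-zero minor of order $\rho$. This minor has absolute value at most $N'$, so it divides $m$, and we apply Cramer's rule. In either case
$$\delta(x)=\sum_{i=1}^\rho k\nu_i\,\delta(g_i)\qquad\text{with }\nu_i\in\mathbb Z.$$
Let $g_i'=\bar g_i$ if $\nu_i>0$, and $g_i'=g_i$ otherwise. Set
$$x'=x+\sum_{g\in J}(g+\bar g)+\sum_{i=1}^\rho k|\nu_i|\,g_i'.$$
This vector belongs to the same cell, and $\delta(x')=0$.

In a coordinate where some $g\in J$ is non-zero, $x'$ is large, $x$ is large or at least $k$, and their integer parts agree modulo $k$. In every other coordinate, $x'=x=y$. Hence $x'\equiv_k x$.

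A tested coordinate of the second kind must also be large, since the norm of $y$ is below $mk$. So all tested coordinates of $x'$ are large, and $x'$ is level. ∎

### B. One precision suffices

Let $N_0=n^r$. Obtain $N_\ell$ from $N_{\ell-1}$ by applying the bounds of Lemmas 13 and 14 in turn, with $d=rh$. Set
$$H=N_h=n^{(rh)^{O(h)}},\qquad m=H!,\qquad k_0=m^h.$$

**Lemma 15.** Let $a$ be a vertex whose longest downward path has $\ell$ vertices.

1. For all $k$, every member of $Z^a(p,q)$ is $\equiv_k$ to a member of $X_k^a(p,q)$.
2. There is an $N_\ell$-small table $S^a\subseteq Z^a$ such that, for all $k$, every member of $X^a_{m^\ell k}(p,q)$ is $\equiv_k$ to a member of $S^a(p,q)$.

*Proof.* We use induction on $\ell$. For a leaf, the unions over children are empty.

For (1), take a path used in recurrence (2). Replace each reversed loop by $2k-1$ traversals of its cycle. Then replace each label from $Z^b$ by an equivalent label from $X_k^b$. The sum stays in its $\equiv_k$-class, so it passes $\mathrm{Test}_k$, and Lemma 10 applies.

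For (2), the table $E=M^a\cup\bigcup_bS^b$ is $N_{\ell-1}$-small, since moves are cells without periods. Obtain $D$ from Lemma 13 and put $S^a=\mathrm{Test}(D)$. This is contained in $Z^a$, and it is $N_\ell$-small by Lemma 14(1).

A member of $X^a_{m^\ell k}(p,q)$ comes from a path as in Lemma 10. Apply the induction hypothesis, with $mk$ in place of $k$, to replace each label by an $\equiv_{mk}$-equivalent label from $E$. The new sum lies in $D(p,q)$ and passes $\mathrm{Test}_{mk}$. Lemma 14(2) finishes the argument. ∎

**Theorem 16** (cutoff). For a tame graph, the following are equivalent:

1. $[K_1],\dots,[K_r]$ are not separable.
2. $K_1,\dots,K_r$ are $k_0$-confusable.
3. For some initial $p$ and accepting $q$, the entry $Z^\top(p,q)$ has a member of weight at most $H$.
4. For some initial $p$ and accepting $q$, the entry $Z^\top(p,q)$ is non-empty.

Consequently, $F$ is $(T\mathbin;{\sim})$-simulatable if and only if it is $(T\mathbin;\tau_{k_0})$-simulatable. In that case a receiver can be constructed.

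*Proof.* Lemma 9 gives (1)⇒(2). Under (2), Lemma 15(2) with $k=1$ shows that some relevant $S^\top(p,q)$ contains a cell. Its base has weight at most $H$, which gives (3). Clearly (3)⇒(4). Lemmas 15(1) and 9 give (4)⇒(1).

The regular languages $\tau_{k_0}(K_i)$ are separable exactly when their intersection is empty, that is, when (2) fails. Lemma 4 gives the stated equivalence, and Lemmas 9 and 4 construct the receiver. ∎

Algorithm 1 searches for a derivation in (2) without storing it. It is non-deterministic, and a branch fails whenever a norm exceeds $H$.

**Algorithm 1: search for an obstruction.**

```
Match(a, p):
    x := 0
    repeat any number of times, choosing either
        (p, x) := Step(a, p, x)
    or
        (q, y) := (p, 0)
        repeat any number of times: (q, y) := Step(a, q, y)
        require q = p
        x := x + reverse(y)
    require that the tested coordinates of x are equal
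    return p, and x without those coordinates

Step(a, p, x):
    obtain (q, z) from a move at a that leaves p,
        or from Match(b, p) for a child b of a
    return (q, x + z)
```

**Lemma 17.** For fixed tame $\Gamma$, RS($\Gamma$) is in PSPACE, and it is in NL when $r$ is also fixed. With a tame graph as part of the input, the problem is in coNEXP.

*Proof.* In a derivation with at most $H$ moves, every partial sum has norm at most $H$. By Theorem 16, no receiver exists exactly when Match$(\top,p)$ can return an accepting tuple for some initial $p$. The algorithm stores $O(h)$ tuples and vectors, using $(rh)^{O(h)}\log n$ bits. The first two claims follow from NPSPACE = PSPACE and coNL = NL.

For the last claim, note that $H$ has exponentially many bits. We compress a derivation with at most $H$ moves. After edges of weight zero are dropped, each of its paths has at most $H$ edges.

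Encode an edge from $p$ to $q$ with label $x$ by an integer vector. It lists the unit vector indexed by $(p,q)$, the integer parts of $x$, and indicators of the large coordinates of $x$. Its dimension is $e\le|V|^2+2rh$.

Eisenbrand and Shmonin [18] show that a non-negative integer combination of vectors in $[-H,H]^e\cap\mathbb Z^e$ is such a combination of at most $2e\log_2(4eH)$ of them. Apply this to the edges of a path. The new combination uses each pair $(p,q)$ equally often, so it can be laid along the same sequence of vertices. It also has the same sum over $\Omega$.

A path is thus certified by exponentially many edges with binary multiplicities, checked by Euler's degree and connectivity conditions. Each listed edge is a move, a reversed loop, or a member of some $Z^b$. The last two kinds are certified recursively. The nesting depth is at most $2h$, so the whole certificate has exponential size and can be checked in exponential time. ∎

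### C. Hardness

**Lemma 18.** RS($\Gamma$) is NL-hard for each fixed $r\ge2$. With $r$ unrestricted, it is PSPACE-hard unless $\Gamma$ is complete. With a tame graph as part of the input, the problem is coNEXP-hard.

*Proof.* For the first claim, turn a directed graph into a device by giving its edges distinct symbols. Permit only output $1$ at the source, only output $2$ at a distinct target, and all outputs elsewhere. Let $T$ erase everything. A receiver exists exactly when the target is unreachable.

For the other claims we use Remark 1. On strings over two letters that do not race, $\sim$ is equality. Separability is then emptiness of an intersection of deterministic automata, which is PSPACE-complete [19].

For the third claim, fix a language in NEXP. Pad its input to exponential length and apply a logarithmic-space reduction to Subset Sum. We obtain items $z_1,\dots,z_I$ and a target $z_0$, all below $2^{2^s}$, where $s$ is polynomial and $I\le2^s$. Both $I$ and any requested bit of a $z_i$ can be computed in polynomial space.

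*Scripts.* Let $\nu(j)$ be the exponent of $2$ in $j$. A *script* lists, for each $i=0,\dots,I$, phases $j=0,\dots,2^s-1$ followed by a letter $t_s$. Phase $(i,j)$ begins with $t_{\nu(j)}$ if $j\ge1$. It continues with $y_{ij}$ copies of the string consisting of:

- $\mathrm{dec}_{\nu(j)}$, if $j\ge1$;
- two copies of $\mathrm{inc}_{\nu(j+1)}$, if $j+1<2^s$;
- if bit $j$ of $z_i$ is $1$, the letter $\mathrm{inc}_s$ when $i\ge1$, or $\mathrm{dec}_s$ when $i=0$.

The natural numbers $y_{ij}$ are arbitrary, except that $y_{00}=1$ and $y_{i0}\in\{0,1\}$.

Cutting a script at the letters $t_{e+1},\dots,t_s$ gives its *$e$-stretches*. Call the script *balanced* if, for every $e\in\{0,\dots,s\}$, each $e$-stretch has equally many $\mathrm{inc}_e$ and $\mathrm{dec}_e$. Call it *$k$-balanced* if these numbers agree up to $\equiv_k$.

For $e<s$, each $e$-stretch other than the final empty one covers $2^{e+1}$ consecutive phases of one item, starting at a multiple of $2^{e+1}$. It contains exactly one $j\ge1$ with $\nu(j)=e$, and its condition compares $2y_{i,j-1}$ with $y_{ij}$.

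Take $k=2^{2^s}$. In a $k$-balanced script, induction on $j$ gives $y_{ij}=2^jy_{i0}$, because these values are below $k$. The condition for $e=s$ then gives $\sum_{i\ge1}y_{i0}z_i=z_0$. Conversely, a solution of the Subset Sum instance gives a balanced script.

*The instance.* A non-deterministic polynomial-space machine emits exactly the scripts. Annotate its output with its successive configurations, using spacers so that no two consecutive letters are equal. As in [19], the annotated scripts are the intersection of polynomially many polynomial-size deterministic automata: one checks the format, and the others check individual tape cells.

Take a chain $a_s,\dots,a_0$ with root $a_s$. Attach $t_e$ as a leaf below $a_e$, and attach all other letters of annotated scripts as leaves below $a_0$. Thus $a_e$ races with every other letter except $t_{e+1},\dots,t_s$.

Let $K_1$ consist of all strings of leaves with $a_e$ inserted after each $\mathrm{inc}_e$. Define $K_2$ in the same way using $\mathrm{dec}_e$. Let $K_3,\dots,K_r$ be given by the checking automata, which ignore the $a_e$, with $K_3$ checking the format.

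A balanced script gives $u_1\in K_1$ and $u_2\in K_2$ with $u_1\sim u_2$. Since $u_1$ also lies in $K_3,\dots,K_r$, the closures are inseparable.

Conversely, inseparability gives $u_i\in K_i$ that are $\approx_k$-equivalent. Leaves do not race with one another, and the string of leaves of $u_3$ has no equal neighbors. As $k\ge2$, no defining relation of $\approx_k$ changes that string. It is therefore common to all the $u_i$, and so is an annotated script. The relations also preserve the number of $a_e$ in each $e$-stretch up to $\equiv_k$. Comparing $u_1$ with $u_2$ shows that the script is $k$-balanced. ∎

## VI. All other races: undecidability

**Lemma 19.** If $\Gamma$ is not tame, then RS($\Gamma$) is undecidable. This holds with two outputs, the identity encoder, and the promise that $[K_1]\cap[K_2]=\varnothing$. No computable function of the input bounds the size of a smallest receiver when one exists.

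*Proof.* There are four letters such that $\mathsf{ab}$, $\mathsf{bc}$, $\mathsf{cd}$ are edges, while $\mathsf{ac}$ and $\mathsf{bd}$ are not. It will not matter whether $\mathsf{ad}$ is an edge.

A finite list of positive fractions defines a partial function $f$ on positive integers: multiply by the first fraction that gives an integer. Given the list and $x_1$, it is undecidable whether the orbit $x_{j+1}=f(x_j)$ terminates [20].

Multiply all numerators by a prime that divides no denominator. This does not change which fractions are used, and it ensures $x_j\ge2^{j-1}$. The orbit now terminates if and only if it is bounded.

Let $Q$ be the product of the denominators. The fraction applied to $x$ depends only on $x$ modulo $Q$. Put
$$S=\bigcup_i\mathsf b^i\mathsf c^{f(i)}\big(\mathsf b^Q\mathsf c^{Qf(i)/i}\big)^*,$$
where $i$ ranges over the members of $\{1,\dots,Q\}$ at which $f$ is defined. The pairs $(|w|_{\mathsf b},|w|_{\mathsf c})$ for $w\in S$ are exactly the pairs $(x,f(x))$. Define
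$$K_1=\big((\mathsf{bc})^*\mathsf{ad}\big)^*(\mathsf{bc})^*,\qquad
K_2=\mathsf c^{x_1}(\mathsf aS\mathsf d)^*\,\mathsf a\,\mathsf b^*(\mathsf{bc})^+\,\mathsf d\,(\mathsf{bc})^*.$$

In any string, let $\beta_j$ count the $\mathsf b$'s preceded by exactly $j-1$ letters $\mathsf d$. Let $\gamma_j$ count the $\mathsf c$'s preceded by exactly $j-1$ letters $\mathsf a$. These numbers are invariant under $\sim$.

Strings of $K_1$ have $\beta_j=\gamma_j$ for all $j$. A string of $K_2$ with $\ell-1$ letters $\mathsf a$ satisfies
$$\gamma_1=x_1,\qquad \gamma_{j+1}=f(\beta_j)\ \ (j\le\ell-2),\qquad 1\le\gamma_\ell-\beta_\ell\le\beta_{\ell-1}. \tag{3}$$
The closures are therefore disjoint, and Remark 1 gives a two-output task with the identity encoder.

Suppose the orbit terminates at $x_L$, and let $k$ exceed all its terms. The language
$$W=\{w:\beta_j\equiv_k\gamma_j\text{ for all }j\le L+1\}$$
is regular, closed under $\sim$, and contains $K_1$. Suppose it also contains a string of $K_2$. Induction using (3) gives $\beta_j=\gamma_j=x_j$ for $j\le\min(\ell-1,L)$. Since $f(x_L)$ is undefined, we have $\ell\le L+1$. But then
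$$1\le\gamma_\ell-\beta_\ell\le x_{\ell-1}<k,$$
contrary to $\beta_\ell\equiv_k\gamma_\ell$. So $W$ and its complement separate the closures, and a receiver exists.

Conversely, suppose a receiver has $z$ states. Complete it with a sink and put $k=(z+1)!$. Assume some $x_j\ge k$, and let $w=\prod_{i\le j}(\mathsf b^{x_i}\mathsf c^{x_i}\mathsf{ad})$. Then $w\mathsf b^k\mathsf c^k\in[K_1]$, whereas
$$w\mathsf b^k\mathsf c^{2k}\sim
\mathsf c^{x_1}\prod_{i<j}\big(\mathsf a\mathsf b^{x_i}\mathsf c^{x_{i+1}}\mathsf d\big)\;\mathsf a\mathsf b^{x_j}\mathsf c^k\mathsf d\;\mathsf b^k\mathsf c^k\in[K_2].$$
The strings $w\mathsf b^k\mathsf c^k$ and $w\mathsf b^k\mathsf c^{2k}$ reach the same state but require different outputs. This is impossible. Every term of the orbit is therefore below $(z+1)!$, and the orbit terminates.

Thus a receiver exists exactly when the orbit terminates. A computable bound on $z$ would give a computable bound on terminating orbits, and so would decide termination. ∎

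**Theorem 20** (dichotomy). RS($\Gamma$) is decidable if and only if $\Gamma$ has no induced path or cycle on four vertices. For such graphs, a receiver can be constructed whenever one exists, and the complexity is as follows.

| Race graph | Number of outputs | Complexity |
|---|---|---|
| fixed and tame | fixed, at least two | NL-complete |
| fixed, tame and not complete | part of the input | PSPACE-complete |
| tame and part of the input | part of the input | coNEXP-complete |

*Proof.* This follows from Theorem 16 and Lemmas 17, 18 and 19. ∎

The rational subsets of the trace monoid $\Sigma^*/{\sim}$ are the images of regular languages. Its recognizable subsets are the images of regular languages closed under $\sim$.

**Corollary 21.** It is decidable whether two rational subsets of $\Sigma^*/{\sim}$ are separable by a recognizable subset if and only if $\Gamma$ is tame. For each fixed tame graph, with the subsets given by non-deterministic automata, the problem is in NL.

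*Proof.* The separators constructed in Lemmas 9 and 19 are closed under $\sim$. In both settings, therefore, regular and recognizable separability coincide. Algorithm 1 applies to arbitrary automata $A_i$. ∎

## VII. Arrays of ON/OFF pixels

Physical pixels have an additional constraint: their events must keep a level within range. An *array* is a finite set of pixels, each having at least two levels, together with a graph on the pixels. Each pixel starts at its lowest level and emits $+$ or $-$ when it moves up or down by one level. Events of adjacent pixels race, and all other pairs keep their order.

A stream is *feasible* if every pixel stays within range. The *array problem* asks whether a given device, whose language contains only feasible streams, is $\sim$-simulatable.

**Theorem 22.** For a fixed array, the array problem is decidable if and only if its graph is the ancestor–descendant graph of a rooted forest in which every pixel with three or more levels is a leaf.

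*Proof.* Form a race graph $\Gamma'$ with one letter for each binary pixel and two non-adjacent letters, called twins, for each other pixel. Letters of different pixels race when the pixels are adjacent.

The stated condition is equivalent to tameness of $\Gamma'$. In one direction, split each multi-level leaf into two siblings. In the other, take a forest for $\Gamma'$. Twins are incomparable, so a child of one would not be comparable with the other. Since twins have the same neighbors, both are leaves. Delete one from each pair.

Next we compare the two problems. Suppose maps $e$ and $g$ rewrite streams in place, using a separate deterministic finite transducer for each pixel. Such maps preserve $\sim$. If $g(e(w))=w$ on $\bigcup_iK_i$, then the $[K_i]$ are separable exactly when the $[e(K_i)]$ are. Indeed, inverse images under $e$ and $g$ carry separators in the two directions.

To reduce the array problem to RS($\Gamma'$), let $e$ erase the signs of binary pixels and let $g$ restore them. This is possible because, in a feasible stream, those signs alternate starting with $+$. The two events of each other pixel serve as its twins.

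For the reverse reduction, let $e$ give alternating signs to each binary pixel, and encode each pair of twins by the excursions $+-$ and $++--$. Let $g$ decode. All images under $e$ are feasible. If $\Gamma'$ is not tame, the languages of Lemma 19 become disjoint regular sets of feasible streams. These define a two-output task for the array, so the array problem is undecidable. ∎

**Example 3** (Small cameras). When all pixels race, the problem is decidable for any number of binary pixels together with one multi-level pixel. It is undecidable for just two pixels with three levels each.

## VIII. Summary and Outlook

Whether the adequacy of a suite of event sensors can be decided depends on a simple property of its timing guarantees: the races must be the ancestor–descendant pairs of a forest. When they are, nested counters of a computable size retain everything that a finite-state receiver can use. When they are not, no algorithm works for all tasks, even among those for which the delivered stream always determines an acceptable output.

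The model makes races symmetric and places no bound on overtaking. With a known bound on how far each event can be displaced, reordering is a finite transduction, and Lemma 4 reduces the question to an intersection of regular languages. One-way overtaking, as with a priority arbiter, is not covered by our theorem. We have also not tried to minimize the receivers, and the cutoff $k_0$ is far larger than simple tasks need.
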